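# Minimum-Degree Thresholds for Gaussian Belief Propagation in Distributed State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study synchronous Gaussian belief propagation (BP) for weighted least-squares estimation in a network with vector states. The self measurement of each node must determine its state, but may be arbitrarily noisy. The neighbour measurements have full column rank, with information matrices of condition number at most $c$, and every node has at least $u+1\ge3$ neighbours. We show that BP converges to the optimal estimate whenever $c\le u(u+1)/(2u+1)$. Thus $2c+1$ neighbours per node always suffice. We then construct divergent networks which show that little room is left. When the dimension of the states is unrestricted, they determine the required minimum degree to within one. For states of dimension at most $n\ge2$, the threshold for $c$ is $\frac{n}{2n-1}u+O(1)$ as $u\to\infty$ with $n$ fixed.

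## I. INTRODUCTION

Belief propagation [2] computes marginals by exchanging messages between neighbouring nodes of a graph. For linear measurements with Gaussian noises, it becomes a distributed method for weighted least-squares (WLS) estimation. On an acyclic graph it stops at the optimal estimate. On a cyclic graph its means are correct if it converges [3], so the main issue is to decide when it does.

For scalar states this issue is settled. Walk-summability implies convergence [4], [5], and it holds automatically for models with pairwise linear measurements [6], [7]. An extension to vector states is conjectured in [7].

For vector states, Sui, Marelli and Fu [1] gave a sufficient condition in terms of the largest degree and the extreme singular values of the system matrices. Related accuracy bounds appear in [8]. Du *et al.* [9], [10] proved that the information matrices converge, and characterized the convergence of the means by the spectral radius of a limit matrix. Marelli *et al.* [11] gave a node-by-node test on that matrix. Walk-summability is extended to vector nodes in [12], and the fixed points of the information matrices are studied in [13]. A numerically unstable example with two-dimensional variables is reported in [14]. Two gaps remain:

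- The explicit condition of [1] deteriorates as the degree grows. In fact it fails as soon as one node has three neighbours (Remark 2).
- The tests in [9]–[11] involve the limit of the iteration. They do not say how ill-conditioned the measurements may be on a graph of a given degree.

We ask what the constants of [1] can guarantee. It turns out that the relevant degree is the smallest one, and that a large value helps. Let every node have at least $u+1\ge3$ neighbours and a state of dimension at most $n\ge2$. Let the neighbour measurements have full column rank and condition number at most $c$ (Definition 1). Assume only that the self measurements have positive definite information matrices. Our results are the following.

1. BP converges if $c\le uq/(u+q)$, where $q=u+\max\{1,\frac{u-1}{n-1}\}$ (Theorem 1). The largest degree, the size of the network and the strength of the self measurements play no role in this condition.
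2. For $u\ge n+2$, BP can diverge if $c>\frac{u(nu-1)}{(2n-1)u-n^2}$ (Theorem 2). For fixed $n$, this differs from the first bound by a quantity which is bounded in $u$.
3. If the dimension is unrestricted, BP can diverge on a regular graph once $c>\frac{u(u+1)^2}{2u^2+u+1}$ (Theorem 3). This is less than the value which Theorem 1 guarantees with one more neighbour.

The main tool is a sharp inequality for the fusion of matrix-weighted estimates at one node (Lemma 4). Our reduction to single nodes is a test of the same kind as that in [11], in a different norm. It borrows the passivity argument used for wave digital filters [15], with parallel sums of matrices [16] as weights.

## II. PROBLEM FORMULATION

We use the model of [1]. Node $i$ of a finite undirected graph has a set of neighbours $\mathcal N_i$ and an unknown state $x_i$. The self and neighbour measurements are

$$h_i=H_ix_i+\omega_i,\qquad h_{i,j}=H_{i,j}x_i+H_{j,i}x_j+\omega_{i,j},$$

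with $h_{i,j}=h_{j,i}$. The noises are independent, zero-mean and Gaussian, with covariances $W_i>0$ and $W_{i,j}>0$. Inequalities between symmetric matrices refer to the semidefinite order, and $\|y\|_P^2=y^TPy$. We keep the regularity condition of [1].

*Assumption 1:* $A_i:=H_i^TW_i^{-1}H_i>0$ for every $i$.

The WLS estimate $x^\star$ is then unique. Gaussian BP attempts to compute it as follows.

**Algorithm 1** (Gaussian BP [1])

1) *Initialization:* Put $\alpha_i=H_i^TW_i^{-1}h_i$, $Q_{i\to j}(0)=A_i$ and $\alpha_{i\to j}(0)=\alpha_i$.

2) *Main loop:* For $N=1,2,\dots$, compute

$$\begin{aligned}
R_{j\to i}(N)&=W_{i,j}+H_{j,i}Q_{j\to i}^{-1}(N-1)H_{j,i}^T,\\
L_{j\to i}(N)&=H_{i,j}^TR_{j\to i}^{-1}(N)H_{i,j},\\
\beta_{j\to i}(N)&=H_{i,j}^TR_{j\to i}^{-1}(N)\big[h_{i,j}-H_{j,i}Q_{j\to i}^{-1}(N-1)\alpha_{j\to i}(N-1)\big],\\
Q_{i\to j}(N)&=A_i+\sum_{k\in\mathcal N_i\setminus j}L_{k\to i}(N),\qquad
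\alpha_{i\to j}(N)=\alpha_i+\sum_{k\in\mathcal N_i\setminus j}\beta_{k\to i}(N),\\
Q_i(N)&=A_i+\sum_{k\in\mathcal N_i}L_{k\to i}(N),\qquad
\hat x_i(N)=Q_i^{-1}(N)\Big[\alpha_i+\sum_{k\in\mathcal N_i}\beta_{k\to i}(N)\Big].
\end{aligned}$$

We say that BP *converges* on a network if $\hat x(N)\to x^\star$ for all values of the measurements. It *diverges* if $\hat x(N)$ is unbounded with probability one.

*Definition 1:* Let $B_{i,j}=H_{i,j}^TW_{i,j}^{-1}H_{i,j}$. A network has *condition number at most $c$* if every node $i$ has a matrix $B_i>0$ such that

$$B_i\le B_{i,j}\le cB_i\qquad\text{for all }j\in\mathcal N_i .$$

*Definition 2:* For integers $n,u\ge2$, the class $\mathcal C(n,u,c)$ consists of the networks which satisfy Assumption 1, have condition number at most $c$, and have $\dim x_i\le n$ and $|\mathcal N_i|\ge u+1$ for all $i$. The threshold $c^*(n,u)$ is the supremum of those $c$ for which BP converges on the whole class. We put $c^*(\infty,u)=\inf_nc^*(n,u)$.

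*Remark 1:* In [1], $\bar h,\underline h$ are the extreme singular values of the measurement matrices and $\bar r,\underline r$ are those of the covariances. If every $H_{i,j}$ has full column rank, Definition 1 holds with $c=\bar h^2\bar r/(\underline h^2\underline r)$.

*Remark 2:* Let $\bar u+1$ be the largest degree. Corollary 2 of [1] requires $\kappa<1$, where $\kappa\ge\bar u\sqrt{\lambda_1}$. With $c$ as in Remark 1, the constant $\lambda_1$ of [1] equals

$$\frac{(\bar u+1)c}{(\bar u+1)c+1}\cdot\frac{c}{c+1}.$$

For $\bar u\ge2$ this is at least $3/8$, so that $\kappa>1$.

Our goal is to locate $c^*(n,u)$. Replacing $x_i$ by $B_i^{1/2}x_i$ and $h_{i,j}$ by $W_{i,j}^{-1/2}h_{i,j}$ only changes coordinates in Algorithm 1. We therefore assume from now on that

$$W_{i,j}=I,\qquad I\le H_{i,j}^TH_{i,j}\le cI. \tag{1}$$

## III. CONVERSION OF THE ITERATION

We simplify the iteration in two steps. In Section III-A we remove the measurements from it. In Section III-B we reduce its stability to a question about single nodes.

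### A. Conversion into a homogeneous recursion

Define the residuals and the message errors by

$$\varrho_{i,j}=h_{i,j}-H_{i,j}x_i^\star-H_{j,i}x_j^\star,\qquad
e_{i\to j}(N)=Q_{i\to j}^{-1}(N)\big[\alpha_{i\to j}(N)+H_{i,j}^T\varrho_{i,j}\big]-x_i^\star .$$

*Lemma 1:* For $N\ge1$, let $y_{k\to i}(N)=-H_{i,k}^TR_{k\to i}^{-1}(N)H_{k,i}\,e_{k\to i}(N-1)$. Then

$$e_{i\to j}(N)=Q_{i\to j}^{-1}(N)\sum_{k\in\mathcal N_i\setminus j}y_{k\to i}(N),\qquad
\hat x_i(N)-x_i^\star=Q_i^{-1}(N)\sum_{k\in\mathcal N_i}y_{k\to i}(N). \tag{2}$$

*Proof:* By the definition of $e_{k\to i}(N-1)$, the bracket in $\beta_{k\to i}(N)$ equals

$$R_{k\to i}(N)\varrho_{i,k}+H_{i,k}x_i^\star-H_{k,i}e_{k\to i}(N-1).$$

Hence $\beta_{k\to i}=H_{i,k}^T\varrho_{i,k}+L_{k\to i}x_i^\star+y_{k\to i}$. Sum over $k$ and use the normal equations $\alpha_i+\sum_kH_{i,k}^T\varrho_{i,k}=A_ix_i^\star$. ∎

### B. Conversion into a test at each node

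Given a finite family of matrices $L_j>0$ with at least two members, and a matrix $A\ge0$, put

$$\Lambda=A+\sum_jL_j,\qquad Q_j=\Lambda-L_j,\qquad \Pi_j=(L_j^{-1}+Q_j^{-1})^{-1}.$$

The associated *node map* $S$ acts on families of vectors $\mu=(\mu_j)$ by

$$(S\mu)_j=Q_j^{-1}\sum_{k\ne j}L_k\mu_k .$$

We use the inner product $\langle\mu,\mu'\rangle=\sum_j\mu_j^T\Pi_j\mu_j'$. Since

$$\Pi_j=L_j\Lambda^{-1}Q_j=L_j-L_j\Lambda^{-1}L_j,$$

the $(j,k)$ block of $\operatorname{diag}\{\Pi_j\}S$ is $L_j\Lambda^{-1}L_k$ for $j\neq k$. So $S$ is self-adjoint.

Write $y_j=L_j\mu_j$ and $g=\sum_jy_j$, and for a symmetric matrix $\Gamma$ define

$$F_\Gamma(y)=\sum_j\|y_j\|_{L_j^{-1}}^2-2\sum_j\|y_j\|_\Gamma^2+\|g\|_\Gamma^2 .$$

The same formulas for $\Pi_j$ give

$$\langle\mu,\mu\rangle\le F_0(y),\qquad
\langle\mu,(I-S)\mu\rangle=F_0(y)-\|g\|_{\Lambda^{-1}}^2,\qquad
\langle\mu,(I+S)\mu\rangle=F_{\Lambda^{-1}}(y). \tag{3}$$

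The information matrices in Algorithm 1 converge (Lemma 3), and we denote their limits by omitting $N$. Let $S_i$ be the node map given by $A_i$ and $L_{j\to i}$, $j\in\mathcal N_i$.

*Lemma 2:* If $\|S_i\|\le\theta$ for all $i$, then $\limsup_N\|\hat x(N)-x^\star\|^{1/N}\le\theta$.

*Proof:* By (2), $e(N)=T(N)e(N-1)$, where $T(N)$ tends to a limit $T$. It suffices to find a norm in which $\|T\|\le\theta$. Let

$$\Delta_{i,j}=\Delta_{j,i}=I+H_{i,j}Q_{i\to j}^{-1}H_{i,j}^T+H_{j,i}Q_{j\to i}^{-1}H_{j,i}^T=R_{j\to i}+H_{i,j}Q_{i\to j}^{-1}H_{i,j}^T .$$

By the matrix inversion lemma,

$$H_{i,j}^T\Delta_{i,j}^{-1}H_{i,j}=(L_{j\to i}^{-1}+Q_{i\to j}^{-1})^{-1}=:\Pi_{i\to j}.$$

We take $\|e\|^2=\sum_{i,j}\|e_{i\to j}\|^2_{\Pi_{i\to j}}$.

Given $e$, put $\mu_{j\to i}=-L_{j\to i}^{-1}H_{i,j}^TR_{j\to i}^{-1}H_{j,i}e_{j\to i}$. Then

$$-H_{j,i}e_{j\to i}=H_{i,j}\mu_{j\to i}+s,\qquad\text{where } H_{i,j}^TR_{j\to i}^{-1}s=0.$$

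The last equation gives $\Delta_{i,j}^{-1}s=R_{j\to i}^{-1}s$. So the two summands are orthogonal with respect to $\Delta_{i,j}^{-1}$, and

$$\|\mu_{j\to i}\|_{\Pi_{i\to j}}\le\|H_{j,i}e_{j\to i}\|_{\Delta_{i,j}^{-1}}=\|e_{j\to i}\|_{\Pi_{j\to i}}.$$

The components of $Te$ which leave node $i$ are obtained by applying $S_i$ to $(\mu_{j\to i})_j$. Summing over $i$ gives $\|Te\|\le\theta\|e\|$. ∎

## IV. CONVERGENCE CONDITION FOR BP

In Section IV-A we confine the limit information matrices to an interval which does not depend on the self measurements. In Section IV-B we find how wide such an interval may be if the node maps are to be contractions.

*Notation 1:* For $\delta>0$, let

$$f_\delta(x)=\frac{\delta+ux}{\delta+ux+c},\qquad x\ge0 .$$

This function is increasing and concave, with values in $(0,1)$. So it has a unique fixed point $\epsilon_\delta$, to which all its orbits converge. The fixed point equation reads $\epsilon_\delta=1-c/u+\delta(1-\epsilon_\delta)/(u\epsilon_\delta)$. For $c<u$ it yields

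$$1-\frac cu<\epsilon_\delta\le1-\frac cu+\frac{\delta}{u-c}. \tag{4}$$

### A. Convergence condition for the information matrices

The convergence in the next lemma is known [9], [10], and a lower bound of a similar nature is used in [11]. We need the explicit constant.

*Lemma 3:* In a network of $\mathcal C(n,u,c)$ normalized as in (1), the information matrices converge. If $c<u$, then

$$(1-c/u)I\le L_{j\to i}\le cI .$$

*Proof:* The update of the $Q_{i\to j}$ preserves order, and $Q_{i\to j}(1)\ge Q_{i\to j}(0)$. Also $L_{j\to i}(N)\le cI$. The sequences are thus increasing and bounded.

Choose $\delta>0$ with $A_i\ge\delta I$ for all $i$, and put $L_{j\to i}(0)=0$. Suppose that all $L_{j\to i}(N)\ge xI$. Then

$$Q_{i\to j}(N)\ge(\delta+ux)I,\qquad R_{j\to i}(N+1)\le f_\delta(x)^{-1}I,\qquad L_{j\to i}(N+1)\ge f_\delta(x)I.$$

Hence $L_{j\to i}\ge\epsilon_\delta I$, and (4) applies. ∎

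### B. Convergence condition for the estimate

We first treat a node without a self measurement, and then pass to an arbitrary network. Define

$$q(n,u)=u+\max\Big\{1,\frac{u-1}{n-1}\Big\}.$$

*1) A node without a self measurement:* Suppose that the node map reverses some family of vectors. We will show that no single neighbour can carry much of the energy of this family. We will also show that in dimension $n$ the energy cannot be spread over many neighbours. The two restrictions meet exactly at $q(n,u)$.

*Lemma 4:* Let $L_0,\dots,L_u$ be symmetric matrices of size at most $n$, with $I\le L_j\le q(n,u)I$, and let $A=0$. Then the node map has no eigenvalue below $-1$. Equivalently, $F_{\Lambda^{-1}}\ge0$.

*Proof:* Put $m=\min\{n,u\}$, so that $q:=q(n,u)=(mu-1)/(m-1)$. Suppose that the claim is false. Deform $L_j$ to $I+s(L_j-I)$, $0\le s\le1$. The eigenvalues of $S$ are real and continuous in $s$, and at $s=0$ they are $1$ and $-1/u$. So $-1$ is an eigenvalue for some $s<1$. We may thus assume that

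$$I\le L_j<qI,\qquad S\mu'=-\mu',\qquad\mu'\ne0.$$

*Step 1: Identities.* Put

$$z=2\Lambda^{-1}\sum_kL_k\mu_k',\qquad\mu_j=\mu_j'-z/2,\qquad\nu_j=\mu_j+z,\qquad y_j=L_j\mu_j.$$

Then $\sum_jy_j=0$, and the eigenvalue equation becomes $Q_j\nu_j=y_j$. If all $y_j$ vanished, then $\mu_j=\nu_j=0$ and $\mu'=0$. So some $y_j$ is nonzero.

We have $\Lambda\nu_j=2y_j+L_jz$. Summing over $j$ gives $\sum_j\nu_j=z$, and hence

$$\sum_j\mu_j=-uz .$$

Define

$$a_j=\mu_j^Ty_j=\|y_j\|^2_{L_j^{-1}},\qquad b_j=\nu_j^Ty_j=\|y_j\|^2_{Q_j^{-1}}.$$

Then $b_j-a_j=z^Ty_j$. After scaling, $\sum_ja_j=\sum_jb_j=1$.

*Step 2: A bound for each neighbour.* Fix $j$ and let $t=1/m$. For $k\ne j$, put $\phi_k=\nu_j+t\mu_k$ and $\psi_k=y_j+ty_k$. By Step 1,

$$\begin{aligned}
\sum_{k\ne j}\phi_k^TL_k\phi_k&=(1-2t)b_j+t^2(1-a_j),\\
\sum_{k\ne j}\phi_k^T\psi_k&=(u-t)b_j-tu(b_j-a_j)-ta_j+t^2(1-a_j),\\
\sum_{k\ne j}\|\psi_k\|^2&=(u-2t)\|y_j\|^2+t^2\sum_{k\ne j}\|y_k\|^2<q\big[(u-2t)a_j+t^2(1-a_j)\big].
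\end{aligned}$$

The last inequality is strict because $L_k<qI$ and some $y_k$ is nonzero. Since $L_k\ge I$,

$$q\,\phi_k^TL_k\phi_k\ge q\|\phi_k\|^2\ge2\phi_k^T\psi_k-\|\psi_k\|^2/q .$$

Summing over $k\neq j$, we obtain

$$(q-1)t^2(1-a_j)>\big[2u-2t(u+1)-q(1-2t)\big]b_j-u(1-2t)a_j .$$

Substitute the values of $q$ and $t$, and multiply by $m(m-1)/(u-1)$. The result is

$$a_j+\kappa_1(b_j-a_j)<\frac1{m+1},\qquad \kappa_1=\frac{u(m^2-2m+2)-m}{(m+1)(u-1)}. \tag{5}$$

If $m=u$, summing (5) over the $u+1$ values of $j$ gives $1<1$. So we assume from now on that $m=n<u$.

*Step 3: A bound from the dimension.* Let $E_j=L_j-I$ and $X=\sum_jE_j$. Let $\ell_j\in[0,1]$ be the least number such that $E_j\le\ell_jX$. With $X^+$ the pseudoinverse, $\ell_j\le\operatorname{tr}(X^+E_j)$. Hence

$$\sum_j\ell_j\le\operatorname{rank}X\le m .$$

Suppose that $b_j>a_j/u$. Then $\ell_j>0$, since otherwise $L_j=I$ and $Q_j\ge uI$. Also,

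$$Q_j=uI+X-E_j\ge uI+(1/\ell_j-1)E_j .$$

The right-hand side commutes with $L_j=I+E_j$. Therefore

$$\frac{b_j}{a_j}\le\max_{0\le x\le q-1}\frac{1+x}{u+(1/\ell_j-1)x}.$$

This function of $x$ is monotone and equals $1/u$ at $x=0$. So the maximum is attained at $x=q-1$. Writing $b_j/a_j=1+\chi_j$ and solving for $\ell_j$, we get

$$\frac{\ell_j}{m}\ge\frac{1+\chi_j}{(m+1)(1+\kappa_2\chi_j)},\qquad\kappa_2=\frac{u-m}{(m+1)(u-1)}\in(0,1). \tag{6}$$

*Step 4: Combination.* Put $\tau=1+\kappa_1-\kappa_2$. Since $u\ge m+1$,

$$\tau=1+\frac{(m-1)^2u}{(m+1)(u-1)}\ge\frac u{u-1}.$$

For every real $\chi$,

$$(1+\chi)(1+\kappa_1\chi)-(1+\tau\chi)(1+\kappa_2\chi)=(\kappa_1-\kappa_2)(1-\kappa_2)\chi^2\ge0. \tag{7}$$

The numbers $a_j+\tau(b_j-a_j)$ sum to $1$. Consider a $j$ for which this number is positive. Then $a_j>0$ and $\chi_j>-1/\tau\ge1/u-1$, so (6) applies. By (7), (5) and (6), in this order,

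$$a_j(1+\tau\chi_j)\le a_j(1+\kappa_1\chi_j)\frac{1+\chi_j}{1+\kappa_2\chi_j}<\frac{1+\chi_j}{(m+1)(1+\kappa_2\chi_j)}\le\frac{\ell_j}m .$$

Summing over these $j$ gives $1<\sum_j\ell_j/m\le1$, a contradiction. ∎

*2) An arbitrary network:* We now show that a self measurement cannot destroy this bound, whatever its shape.

*Lemma 5:* Let $L_0,\dots,L_u$ be as in Lemma 4, up to a common positive factor. Let $A$ satisfy $\sum_jL_j\le\gamma A$ for some $\gamma>0$. Then $\|S\|\le\theta:=\gamma/(1+\gamma)$.

*Proof:* A common scaling of $A$ and the $L_j$ does not change $S$, so we take the factor to be $1$. Let $\Lambda_0=\sum_jL_j$. Then $\Lambda^{-1}\le\theta\Lambda_0^{-1}$. The Cauchy–Schwarz inequality gives $\|g\|^2_{\Lambda_0^{-1}}\le F_0(y)$. By (3),

$$\langle\mu,(I-S)\mu\rangle\ge(1-\theta)F_0(y)\ge(1-\theta)\langle\mu,\mu\rangle .$$

The matrix $\Lambda_0^{1/2}\Lambda^{-1}\Lambda_0^{1/2}$ has its spectrum in $(0,\theta]$. It is therefore a convex combination of orthogonal projections, in which the zero projection has weight at least $1-\theta$.

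For a nonzero projection $P$, let the columns of $Z$ be an orthonormal basis of the range of $\Lambda_0^{-1/2}P$. Then

$$\Gamma:=\Lambda_0^{-1/2}P\Lambda_0^{-1/2}=Z(Z^T\Lambda_0Z)^{-1}Z^T .$$

The matrices $Z^TL_jZ$ satisfy the hypotheses of Lemma 4, and

$$\|y_j\|^2_{L_j^{-1}}\ge\|Z^Ty_j\|^2_{(Z^TL_jZ)^{-1}}.$$

Applying Lemma 4 to these matrices and the vectors $Z^Ty_j$ gives $F_\Gamma(y)\ge0$.

Since $F_\Gamma$ is affine in $\Gamma$, it follows that $F_{\Lambda^{-1}}\ge(1-\theta)F_0$. By (3), $\langle\mu,(I+S)\mu\rangle\ge(1-\theta)\langle\mu,\mu\rangle$. The spectrum of $S$ thus lies in $[-\theta,\theta]$. ∎

*Theorem 1:* Let $n,u\ge2$ and

$$c\le c_-(n,u):=\frac{u\,q(n,u)}{u+q(n,u)} .$$

Then BP converges on every network of $\mathcal C(n,u,c)$. More precisely, if $\gamma$ satisfies $\sum_{j\in\mathcal N_i}B_{i,j}\le\gamma A_i$ for all $i$, then

$$\limsup_{N\to\infty}\|\hat x(N)-x^\star\|^{1/N}\le\frac{\gamma}{1+\gamma}.$$

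*Proof:* Such a $\gamma$ exists by Assumption 1. The hypothesis says that $c<u$ and $c/(1-c/u)\le q(n,u)$. By Lemma 3, the matrices $L_{j\to i}/(1-c/u)$ lie between $I$ and $q(n,u)I$. Moreover, $q(n,u)\le q(n,|\mathcal N_i|-1)$ and $L_{j\to i}\le B_{i,j}$. Apply Lemma 5 at every node, and then Lemma 2. ∎

Explicitly,

$$c_-(n,u)=\frac{u(nu-1)}{(2n-1)u-1}\quad(n\le u),\qquad c_-(n,u)=\frac{u(u+1)}{2u+1}\quad(n\ge u).$$

Both values exceed $u/2$, which gives the following consequence.

*Corollary 1:* Under Assumption 1, suppose that all $H_{i,j}$ have full column rank. If every node has at least $1+2\bar h^2\bar r/(\underline h^2\underline r)$ neighbours, then BP converges exponentially.

## V. DIVERGENT NETWORKS

Our examples combine two devices. The first is a tree in which each node is measured strongly towards its parent and weakly towards its children. Such a tree makes the lower bound of Lemma 3 nearly an equality. The second is a node whose strongly measured directions form a regular simplex. Such a node reverses the errors it receives, and amplifies them if it has little other information.

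The estimates are linear in the measurements. So the measurement vectors for which $\hat x(N)$ is bounded form a subspace. To prove divergence, it suffices to exhibit one measurement vector outside it.

### A. States of a fixed dimension

*Theorem 2:* Let $n\ge2$, $u\ge n+2$, $c<u$ and $\delta>0$. Suppose that

$$c>n+1+\frac n{n-1}\big[\delta+(u-n)\epsilon_\delta\big]. \tag{8}$$

Then BP diverges on some network of $\mathcal C(n,u,c)$. In this network, $H_i=W_{i,j}=I$ and $W_i=\delta^{-1}I$, and each $H_{i,j}$ is an $n\times n$ matrix with singular values in $\{1,\sqrt c\}$. Condition (8) holds for all small $\delta$ if

$$c>c_+(n,u):=\frac{u(nu-1)}{(2n-1)u-n^2}.$$

*Proof:* By (4), $\epsilon_\delta\to1-c/u$ as $\delta\to0$. Substituting this limit in (8) gives the last assertion.

*The network.* Choose unit vectors $v_0,\dots,v_n\in\mathbb R^n$ with $v_j^Tv_k=-1/n$ for $j\ne k$. They satisfy

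$$\sum_jv_j=0,\qquad\sum_jv_jv_j^T=\frac{n+1}nI .$$

Let $G_j=I+(\sqrt c-1)v_jv_j^T$. Fix integers $M\ge u+1$ and $D\ge1$. We list the nodes, with the noiseless parts of their neighbour measurements.

- There are $n+1$ *hubs* and $M$ *centres*. Each centre is joined to hub $j$, for $j=0,\dots,n$, by the measurement $G_jx_{\rm centre}-\sqrt c\,x_{\rm hub}$.
- Each centre has $u-n$ children, which form level $1$. Each node at a level below $D$ has $u$ children at the next level. The measurements are $x_{\rm parent}-\sqrt c\,x_{\rm child}$.
- There are $u$ *terminals*. Each is joined to every node of level $D$ by a measurement of the difference of the two states.

Every node has at least $u+1$ neighbours, and (1) holds.

*The information matrices.* By induction on $N$, the matrices on an edge at hub $j$ are combinations of $I$ and $v_jv_j^T$. Their coefficients depend neither on $j$ nor on the centre. On all other edges the matrices are multiples of $I$. We can therefore write

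$$L_{\text{hub }j\to\text{centre}}=p\,v_jv_j^T+p'(I-v_jv_j^T),\qquad L_{\text{centre}\to\text{hub }j}\,v_j=r\,v_j,$$

$$L_{\text{child}\to\text{centre}}=wI,\qquad Q_{\rm centre}=\lambda I.$$

These scalars depend on $N$, and are positive for $N\ge1$. Their limits satisfy $p'\le1$ and

$$\lambda-p=\delta+(u-n)w+\frac pn+\frac{n^2-1}{n}p', \tag{9}$$

$$\frac1p=\frac1c+\frac1{\delta+(M-1)r},\qquad\frac1r=\frac1c+\frac1{\lambda-p}. \tag{10}$$

A terminal sends information at most $I$. A tree node which receives at most $xI$ on each of its $u$ lower edges sends at most $f_\delta(x)I$ to its parent. Hence

$$w\le f_\delta^{D}(1), \tag{11}$$

where the power denotes iteration.

*The growing error.* Let the measurement on every edge at hub $j$ equal $v_j$. Let the self measurement of hub $j$ equal $M\sqrt c\,v_j/\delta$, and let all other measurements be zero. The normal equations give $x^\star=0$. We claim that

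$$e_{\text{hub }j\to\text{centre}}(N)=s(N)v_j,\qquad e_{\text{centre}\to\text{hub }j}(N)=s'(N)v_j,$$

and that all other errors are zero. For $N=0$ this holds with $s(0)=(M-1)\sqrt c/\delta$ and $s'(0)=\sqrt c/\delta$.

If the claim holds at time $N-1$, then

$$y_{\text{hub }j\to\text{centre}}(N)=p(N)s(N-1)v_j,\qquad y_{\text{centre}\to\text{hub }j}(N)=r(N)s'(N-1)v_j .$$

The first family sums to zero over $j$, so no error enters the trees. By (2), the claim holds at time $N$, with

$$s(N)=g_1(N)s'(N-1),\qquad s'(N)=-g_2(N)s(N-1), \tag{12}$$

$$g_1=\frac{(M-1)r}{\delta+(M-1)r},\qquad g_2=\frac p{\lambda-p}.$$

All these gains are positive. Hence $|s'(N)|^{1/N}\to\sqrt{g_1g_2}$, where $g_1,g_2$ now denote the limits. The estimate at hub $j$ is

$$\frac{Mr(N)}{\delta+Mr(N)}\,s'(N-1)\,v_j.$$

So BP diverges if $g_1g_2>1$.

*The choice of parameters.* Take $D$ so large that (8) still holds with $f_\delta^D(1)$ in place of $\epsilon_\delta$. By (9) and (10), $r\ge c\delta/(c+\delta)$ for every $M$. As $M\to\infty$, we thus have $g_1\to1$ and $p\to c$. By (9) and (11),

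$$\liminf_{M\to\infty}g_2\ge\frac{c}{\delta+(u-n)f_\delta^D(1)+c/n+(n^2-1)/n}>1 .$$

Any large $M$ now gives $g_1g_2>1$. ∎

### B. States of unrestricted dimension

In the preceding network, the hubs give the centres full information in the weakly measured directions. To avoid this, we attach trees to those directions as well. We then fold the trees into the states of the existing nodes.

*Theorem 3:* Let $u\ge2$ and

$$c>c_+(\infty,u):=\frac{u(u+1)^2}{2u^2+u+1}.$$

Then, for some $n$, BP diverges on a network of $\mathcal C(n,u,c)$ whose graph is the complete bipartite graph $K_{u+1,u+1}$. All its matrices $H_{i,j}$ are square, with singular values in $[1,\sqrt c]$, and $W_{i,j}=I$.

*Proof:* Since $c_+(\infty,u)<u$, we may decrease $c$ so that $c<u$.

*The network.* Call the nodes on one side hubs $0,\dots,u$, and those on the other side centres. Each state is a list of blocks. Each neighbour measurement is a list of scalar rows, with independent noises of unit variance. We take $H_i=I$ and $W_i=\delta^{-1}I$. Let $v_0,\dots,v_u$ be the simplex vectors in $\mathbb R^u$, and fix $D\ge1$.

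- Each hub has a scalar block $\xi$, and each centre has a block $\zeta\in\mathbb R^u$. Every edge at hub $j$ has the *main row* $\sqrt c\,v_j^T\zeta-\sqrt c\,\xi$.
- For each vector $v$ of an orthonormal basis of $v_j^\perp$, that edge also has the row $v^T\zeta-\sqrt c\,\eta$. Here $\eta$ is a new scalar block at the hub, of level $1$.
- Let $\eta$ be a scalar of level below $D$. Each of the $u$ edges at its node on which it has no row yet receives the row $\eta-\sqrt c\,\eta'$. Here $\eta'$ is a new scalar of the next level, at the other end of the edge.
- All scalars of level $D$ lie on one side. On each edge, exactly $(u-1)u^D$ of those at its endpoint still have no row. Give every node on the opposite side this many terminal scalars. On each edge, match the two sets bijectively by rows which measure differences.

On every edge, each scalar block at either end occurs in exactly one row, and $\zeta$ occurs through $u$ orthogonal vectors. So each $H_{i,j}$ is square, with orthogonal rows of length $1$ or $\sqrt c$.

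*The information matrices.* By induction on $N$, all $R_{j\to i}(N)$ are diagonal and all $Q_{i\to j}(N)$ are block diagonal. The entries of the former depend only on the direction and on the type and level of the row. The $\zeta$-block of $L_{\text{hub }j\to\text{centre}}$ is

$$p\,v_jv_j^T+w(I-v_jv_j^T),$$

and that of $Q_{\rm centre}$ is $\lambda I$. For the induction, note that every row of $H_{i,j}$ is then an eigenvector of $Q_{i\to j}$.

Let $r$ be the $\xi$-block of $L_{\text{centre}\to\text{hub}}$. The limits satisfy (11), and (10) with $M=u+1$. In place of (9), we have

$$\lambda-p=\lambda_0+\frac pu,\qquad\lambda_0=\delta+\frac{u^2-1}{u}\,w. \tag{13}$$

*The growing error.* Let every main row have the measured value $1$. Let the self measurement of every $\xi$ be $(u+1)\sqrt c/\delta$, and let all other measurements vanish. Again $x^\star=0$.

The errors leaving a hub equal $s(N)$ in the block $\xi$. Those sent from a centre to hub $j$ equal $s'(N)v_j$ in the block $\zeta$. All other blocks remain zero, since $v_j$ is orthogonal to the remaining rows of the edge. The initial values are nonzero, and (12) holds with $M=u+1$. It remains to arrange that $g_1g_2>1$.

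*The choice of parameters.* By Lemma 3, $w\ge1-c/u$. By (13) and (10), $r$ is then bounded below by a positive constant independent of $\delta$ and $D$. So $g_1\to1$ as $\delta\to0$, uniformly in $D$.

From (13) we obtain $p(u-g_2)=ug_2\lambda_0$, and in particular $g_2<u$. From (10),

$$\frac1p\le\frac1c+\frac1{ur}=\frac{u+1}{uc}+\frac{g_2}{up},$$

that is, $u-g_2\le(u+1)p/c$. Eliminating $p$ gives

$$\frac{(u-g_2)^2}{g_2}\le\frac{u(u+1)\lambda_0}{c}. \tag{14}$$

Let $\delta\to0$, with $D=D(\delta)$ chosen so that $f_\delta^D(1)\le\epsilon_\delta+\delta$. Then $w\to1-c/u$, and the right-hand side of (14) tends to

$$\frac{(u+1)^2(u-1)(1-c/u)}{c}.$$

This is less than $(u-1)^2$ precisely because $c>c_+(\infty,u)$. The left-hand side of (14) is continuous and decreasing in $g_2\in(0,u)$, and equals $(u-1)^2$ at $g_2=1$. Hence $\liminf g_2>1$, and $g_1g_2>1$ for small $\delta$. ∎

### C. The thresholds

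*Corollary 2:* For $n\ge2$ and $u\ge n+2$,

$$\frac{u(nu-1)}{(2n-1)u-1}\le c^*(n,u)\le\frac{u(nu-1)}{(2n-1)u-n^2}.$$

In particular, for fixed $n$ and $u\to\infty$,

$$c^*(n,u)=\frac{n}{2n-1}\,u+O(1).$$

*Proof:* Combine Theorems 1 and 2, noting that $c_+(n,u)<u$ when $u\ge n+2$. ∎

*Corollary 3:* For $u\ge2$,

$$\frac{u(u+1)}{2u+1}\le c^*(\infty,u)\le\frac{u(u+1)^2}{2u^2+u+1}<\frac{(u+1)(u+2)}{2u+3}. \tag{15}$$

Given $c$, let $u_0\ge2$ be the least integer with $c\le u_0(u_0+1)/(2u_0+1)$. Under Assumption 1 and with condition number at most $c$, having $u_0+1$ neighbours at every node guarantees convergence in all dimensions. If $u_0\ge4$, having $u_0-1$ neighbours does not.

*Proof:* The first two inequalities are Theorems 1 and 3. The third reduces to

$$u(u+1)(2u+3)<(u+2)(2u^2+u+1),$$

whose two sides differ by $2$. For the last assertion, (15) and the minimality of $u_0$ give $c>c_+(\infty,u_0-2)$. ∎

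*Remark 3:* The constant $n/(2n-1)$ does not rely on weak self measurements. Take $\delta=1$ and $c=\beta u$, with $n/(2n-1)<\beta<1$. By (4), condition (8) holds for all large $u$. The divergent network then has $H_i=W_i=W_{i,j}=I$, and $\bar h^2\bar r/(\underline h^2\underline r)=c$. So the constant is also optimal for conditions stated in terms of $n$, $u$ and this ratio.

*Remark 4:* Our examples satisfy $B_{i,j}\le cI<uI\le\sum_{k\in\mathcal N_i\setminus j}B_{i,k}$. They therefore meet Assumption 1 of [11], under which the information matrices are shown there to converge.

## VI. CONCLUSION

We have related the conditioning of the neighbour measurements to the minimum degree which Gaussian BP needs. Under the regularity condition of [1] and full column rank, condition number $c$ calls for about $(2-1/n)c$ neighbours per node in the worst case, when $n\geq2$ is fixed and $c$ is large. When the dimension is unrestricted, the required number is determined to within one. We have not found the exact value of $c^*$ inside the intervals of Corollaries 2 and 3. Our results concern the synchronous, undamped algorithm, and the thresholds for damped or asynchronous versions may be different.

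## REFERENCES

[1] T. Sui, D. E. Marelli and M. Fu, "Convergence analysis of Gaussian belief propagation for distributed state estimation," in *IEEE Conference on Decision and Control*, 2015.

[2] J. Pearl, *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[3] Y. Weiss and W. T. Freeman, "Correctness of belief propagation in Gaussian graphical models of arbitrary topology," *Neural Computation*, vol. 13, no. 10, pp. 2173–2200, 2001.

[4] D. M. Malioutov, J. K. Johnson and A. S. Willsky, "Walk-sums and belief propagation in Gaussian graphical models," *Journal of Machine Learning Research*, vol. 7, pp. 2031–2064, 2006.

[5] C. C. Moallemi and B. Van Roy, "Convergence of min-sum message passing for quadratic optimization," *IEEE Transactions on Information Theory*, vol. 55, no. 5, pp. 2413–2423, 2009.

[6] B. Li and Y.-C. Wu, "Convergence of Gaussian belief propagation under general pairwise factorization: Connecting Gaussian MRF with pairwise linear Gaussian model," *Journal of Machine Learning Research*, vol. 20, 2019.

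[7] Q. Yang, Z. Zhang and M. Fu, "Distributed weighted least-squares estimation for networked systems with edge measurements," arXiv:2002.11221, 2020.

[8] T. Sui, D. Marelli, M. Fu and R. Lu, "Accuracy analysis for distributed weighted least-squares estimation in finite steps and loopy networks," arXiv:1806.09104, 2018.

[9] J. Du, S. Ma, Y.-C. Wu, S. Kar and J. M. F. Moura, "Convergence analysis of distributed inference with vector-valued Gaussian belief propagation," *Journal of Machine Learning Research*, vol. 18, no. 172, pp. 1–38, 2018.

[10] J. Du, S. Ma, Y.-C. Wu, S. Kar and J. M. F. Moura, "Convergence analysis of belief propagation for pairwise linear Gaussian models," arXiv:1706.04074, 2017.

[11] D. Marelli, T. Sui, M. Fu and X. Sun, "Convergence and accuracy analysis for a distributed static state estimator based on Gaussian belief propagation," arXiv:2004.01969, 2020.

[12] F. Kamper, S. J. Steel and J. A. du Preez, "On the convergence of Gaussian belief propagation with nodes of arbitrary size," *Journal of Machine Learning Research*, vol. 21, 2020.

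[13] Y. Watanabe, "Gaussian belief propagation and periodic Jacobi matrices on trees: Spectral curve, antibound poles, and fixed points," arXiv:2611.29381, 2026.

[14] Y. Cheng, T. Yates, I. Alzugaray, D. Akarca, P. A. M. Mediano and A. J. Davison, "Hierarchy-GBP: Accelerating factor graph inference via abstraction and recovery," arXiv:2610.06978, 2026.

[15] A. Fettweis, "Wave digital filters: Theory and practice," *Proceedings of the IEEE*, vol. 74, no. 2, pp. 270–327, 1986.

[16] W. N. Anderson and R. J. Duffin, "Series and parallel addition of matrices," *Journal of Mathematical Analysis and Applications*, vol. 26, pp. 576–594, 1969.
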